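# Fixed Modes, Topology, and Undecidability in Decentralized Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional linear plant can be stabilized by a controller with a given sparsity pattern exactly when it has no unstable fixed modes. We determine how far this test extends when the stable systems form an arbitrary integral domain $R$. It is exact for all plants and all patterns if and only if the projective line over $R$ maps onto the projective line over every quotient of $R$. We then study strictly causal, spatially invariant plants with finite-range interactions on $\mathbb Z^d$, under spatially invariant controllers whose closed-loop maps are continuous in frequency. The test is exact when $d=1$, and for every $d$ under quadratic invariance. For two scalar loops we give a complete topological criterion, and a plant on $\mathbb Z^2$ that passes the test but cannot be stabilized. For three scalar loops and $d\ge3$, stabilizability is undecidable, even among plants that pass the test.

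## 1 Introduction

Before a decentralized controller can be optimized, one must know that a stabilizing one exists. For finite-dimensional plants this question was settled by Wang and Davison [3]. The only obstacle is an unstable *fixed mode*, a pole that no admissible gain can move. Their result needs no convexity and holds for every sparsity pattern [8].

An extensive literature has grown around this test. Corfmat and Morse [4] close the loops one at a time, and Anderson and Clements [5] characterize fixed modes by rank conditions. Fractional versions appear in [6, 7], and a version for delay systems in [9]. Under quadratic invariance (QI) [2], stabilization reduces to a linear problem [10, 11]. Static output feedback is computationally hard [21], but this hardness comes from restricting the controller order.

Lessard and Lall [1] developed QI over commutative rings, and thereby extended it to multidimensional systems. Centralized stabilization is well understood in that generality. It can be tested one maximal ideal at a time [12, 13], which for spatially invariant systems means one spatial frequency at a time [14, 15]. It is natural to expect the same of decentralized stabilization, with or without QI.

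We show that this expectation is false, and we identify the rings for which it is true. On a line, the fixed-mode test remains exact. On a plane, a Chern number can prevent stabilization. In three dimensions, no algorithm can replace the test. We know of no earlier topological obstruction or undecidability result for this problem.

Several ideas are borrowed. Ideals of minors were used for stabilization in [12, 13]. Our planar example uses the two-band model of [18], and its mechanism resembles the obstruction to localized Wannier functions [17]. The idea of encoding Diophantine equations in cup products comes from the undecidability of the extension problem in topology [19], although our reduction does not use that theorem.

The rest of this section recalls the classical test, and Section 2 explains the difficulty for two loops. Section 3 fixes the algebraic setting. Results for rings and lattices are stated in Sections 4 and 5, and illustrated in Section 6. Proofs are in Section 7, and Section 8 is a summary.

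### 1.1 Fixed modes

Let $R$ be an integral domain, whose elements are the stable systems, and let $\mathbb F$ be its field of fractions. A plant is a matrix $G\in\mathbb F^{m\times n}$. A ***sparsity constraint*** $S\subseteq\mathbb F^{n\times m}$ consists of the matrices that vanish in prescribed positions.

**Definition 1 (stabilization).** The controller $K$ stabilizes $G$ if $\det(I-GK)\ne0$ and all entries of
$$E(K)=\begin{bmatrix}I\\K\end{bmatrix}(I-GK)^{-1}\begin{bmatrix}I&-G\end{bmatrix}\tag{1}$$
belong to $R$.

The blocks of $E(K)$ are the four usual closed-loop maps. It is the projection onto the graph of $K$ along the graph of $G$. In this language the classical result reads as follows.

**Theorem 2 (see [3, 6, 8]).** Suppose $R$ is the ring of stable real-rational functions, and $c$ is a least common denominator over $R$ of the minors of $G$. Some $K\in S$ stabilizes $G$ if and only if the coefficients of $c\det(I-GK)$ have no common unstable zero.

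Here $c\det(I-GK)$ is viewed as a polynomial in the free entries of $K$.

## 2 The two-loop case

Suppose $G$ is $2\times2$ and $K=\operatorname{diag}(k_1,k_2)$. Then
$$c\det(I-GK)=\begin{bmatrix}1&k_1\end{bmatrix}C\begin{bmatrix}1\\k_2\end{bmatrix},\qquad C=c\begin{bmatrix}1&-G_{22}\\-G_{11}&\det G\end{bmatrix}.\tag{2}$$
Conversely, given any $C$ with $c_{11}\ne0$ and any $\gamma\neq0$, identity (2) holds with $c=c_{11}$ and
$$G=\frac1{c_{11}}\begin{bmatrix}-c_{21}&\gamma\\-\gamma^{-1}\det C&-c_{12}\end{bmatrix}.\tag{3}$$

Write $k_i=q_i/p_i$ and $\xi_i=(p_i,q_i)^T$. The aim is to make $\xi_1^TC\xi_2$ a unit, a problem that also arises in Kaplansky's work on elementary divisors [16]. The absence of fixed modes says that $C$ never vanishes. A suitable $\xi_1$ exists once $C\xi_2$ never vanishes. Thus $\xi_2$ must avoid the kernel of $C$ on the zero set of $\det C=-c^2G_{12}G_{21}$.

In the classical setting this zero set is typically finite, and interpolation suffices. With spatial variables it can be a surface, over which the kernel may be twisted.

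## 3 Algebraic preliminaries

Let $J(G)\subseteq\mathbb F$ be the $R$-module generated by all minors of $G$, including the empty minor $1$. Let $J_S(G)\subseteq J(G)$ be generated by the coefficients of $\det(I-GK)$ as a polynomial in the free entries of $K\in S$. For a fractional ideal $J$, put $J^{-1}=\{f\in\mathbb F\mid fJ\subseteq R\}$. We call $J$ *invertible* if $JJ^{-1}=R$. Invertible ideals are locally principal. The fractional ideal generated by $1$ and $k$ is written $(1,k)$.

**Definition 3 (fixed mode).** A fixed mode of $(G,S)$ is a maximal ideal of $R$ that contains $J_S(G)J(G)^{-1}$.

There are no fixed modes exactly when $J(G)$ is invertible and $J_S(G)=J(G)$. If $R$ is a unique factorization domain, then $J(G)^{-1}=cR$, where $c$ is the least common denominator of the minors. Definition 3 therefore agrees with Theorem 2.

**Proposition 4.** Let $\Delta=\det(I-GK)$. Then $K$ stabilizes $G$ if and only if $\Delta\ne0$ and $J(G)J(K)\subseteq\Delta R$. In that case equality holds, and if $K\in S$ then $(G,S)$ has no fixed modes.

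For a commutative ring $A$, the ***projective line*** $\mathbb P^1(A)$ is the set of rank-one direct summands of $A^2$. Two such lines are *complementary* if their direct sum is $A^2$, or equivalently if they differ modulo every maximal ideal. An *elementary* matrix is a triangular $2\times2$ matrix with ones on the diagonal.

## 4 Stabilization for rings

The first result characterizes the rings over which the fixed-mode test is exact.

**Theorem 5 (fixed modes for rings).** For an integral domain $R$, the following are equivalent.

1. Whenever $(G,S)$ has no fixed modes, some $K\in S$ stabilizes $G$.
2. The same holds for $2\times2$ plants and diagonal controllers.
3. The reduction map $\mathbb P^1(R)\to\mathbb P^1(R/\mathfrak a)$ is onto for every proper ideal $\mathfrak a$.

We call the third condition the ***lifting property***. Local domains have it, since a line over a local ring is generated by a pair with a unit entry. Euclidean domains have it too. Over any of their quotients, Euclid's algorithm moves any line to a coordinate axis by elementary matrices, and these lift. Theorem 2 is a special case.

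For QI constraints the lifting property is not needed. Recall that $S$ is QI with respect to $G$ if $KGK\in S$ for all $K\in S$.

**Proposition 6 (fixed modes under QI).** Suppose $\mathbb Q\subseteq R$ and the sparsity constraint $S$ is QI with respect to $G$. Some $K\in S$ stabilizes $G$ if and only if $(G,S)$ has no fixed modes.

## 5 Stabilization for lattices

We now consider discrete-time systems on $\mathbb Z^d$. Let $z$ be the unit delay and $w=(w_1,\dots,w_d)$ the spatial shifts, with $w_j=e^{i\theta_j}$. Put
$$\Lambda_d=\mathbb R[w_1^{\pm1},\dots,w_d^{\pm1},z],\qquad X=\mathbb T^d\times\overline{\mathbb D},$$
where $\mathbb T$ is the unit circle and $\overline{\mathbb D}$ the closed unit disc. The stable systems form the ring $R_d$ of fractions $f/g$ with $f,g\in\Lambda_d$ and $g$ nowhere zero on $X$. Their impulse responses decay exponentially in space and time.

A ***lattice plant*** has entries $zf/(1+zg)$, and a ***local controller*** has entries $f/(1+zg)$, with $f,g\in\Lambda_d$. These are finite-order recursions in which each site interacts with finitely many others. A sparsity constraint says which types of sensor may drive which types of actuator.

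The ring $R_d$ is a unique factorization domain, and its maximal ideals come from points of $X$ (Section 7.2). So there are no fixed modes exactly when the coefficients of $c\det(I-GK)$ have no common zero on $X$. This is the classical test, applied at each spatial frequency. For plants with rational coefficients it is decidable by real quantifier elimination. By Proposition 6, QI stabilizability is therefore decidable for every $d$.

**Theorem 7 (one spatial dimension).** The ring $R_1$ has the lifting property. Hence, for any sparsity constraint $S$, a lattice plant on $\mathbb Z$ is stabilized by some $K\in S$ if and only if it has no fixed modes.

Our negative results cover a larger class of controllers. A function on a conjugation-invariant subset of $X$ is *conjugate-symmetric* if $f(\bar w,\bar z)=\overline{f(w,z)}$. We say that $K$ ***stabilizes $G$ continuously*** if $K$ is a conjugate-symmetric matrix function on a dense subset of $X$, formula (1) is defined there, and $E(K)$ extends continuously to $X$. This includes stabilization over $R_d$. It also includes every real spatially invariant controller, rational or not, with absolutely summable closed-loop impulse responses.

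**Theorem 8 (two loops).** Suppose $G$ is a $2\times2$ lattice plant with no fixed modes for diagonal controllers. Let $C$ be as in (2), let $Z\subseteq X$ be the zero set of $\det C$, and define $\ell:Z\to\mathbb{CP}^1$ by $\ell(x)=\ker C(x)$. The following are equivalent.

1. A local diagonal controller stabilizes $G$.
2. A diagonal controller stabilizes $G$ continuously.
3. The map $\ell$ extends to a continuous conjugate-symmetric map $X\to\mathbb{CP}^1$.

The third condition can fail when $d=2$, as we show in Section 6. With one more loop and one more dimension, the obstructions can encode all of Diophantine arithmetic.

**Theorem 9 (three loops).** There is an algorithm that takes a polynomial with integer coefficients and returns a $3\times3$ lattice plant $G$ on $\mathbb Z^3$ with the following properties.

1. $G$ has rational coefficients and no fixed modes for diagonal controllers.
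2. If the polynomial has an integer zero, a local diagonal controller stabilizes $G$.
3. Otherwise, no diagonal controller stabilizes $G$ continuously.

Consequently, for each $d\ge3$, stabilizability of $3\times3$ lattice plants by diagonal controllers is undecidable.

The last statement holds whether the controller is required to be local, to stabilize over $R_d$, or to stabilize continuously.

## 6 Examples

### 6.1 A planar plant with a topological obstruction

Let $d=2$. Put $\sigma_j=w_j-w_j^{-1}$ and $\kappa=2-w_1-w_1^{-1}-w_2-w_2^{-1}$, and define
$$A=\begin{bmatrix}\sigma_1&\sigma_2+\kappa\\\sigma_2-\kappa&-\sigma_1\end{bmatrix},\qquad G=\frac{z}{1-z\sigma_1}\begin{bmatrix}z(\sigma_2-\kappa)&1\\-1-z^2\det A&z(\sigma_2+\kappa)\end{bmatrix}.$$

**Proposition 10.** This plant has no fixed modes for diagonal controllers, but no diagonal controller stabilizes it continuously.

**Proof.** The plant is (3) with $\gamma=z$ and $C=\operatorname{diag}(1,z)(I-zA)\operatorname{diag}(1,z)$. We have $c_{11}=1$ at $z=0$, and $I-zA$ has trace $2$ everywhere. So $C$ never vanishes, and there are no fixed modes.

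Let $b=(\sin\theta_1,\ \sin\theta_2,\ 1-\cos\theta_1-\cos\theta_2)$. Then
$$|b|^2=1+2(1-\cos\theta_1)(1-\cos\theta_2)\ge1,\qquad A=2i\begin{bmatrix}b_1&b_2-ib_3\\b_2+ib_3&-b_1\end{bmatrix}.$$
The eigenvalues of $A$ are $\pm2i|b|$. The eigenline for $2i|b|$ is the image of $b/|b|$ under a standard identification $S^2\cong\mathbb{CP}^1$. The map $b/|b|:\mathbb T^2\to S^2$ has degree $\pm1$, because $(0,0,-1)$ is a regular value whose only preimage is $\theta=0$.

The torus $z=1/(2i|b|)$ lies in $Z$. On it, $\ell$ is this eigenline multiplied by $\operatorname{diag}(1,2i|b|)$, so $\ell$ has degree $\pm1$. This torus is homotopic in $X$ to $\mathbb T^2\times\{0\}$, on which $\ell$ is constant. Hence $\ell$ does not extend to $X$, and Theorem 8 applies. ∎

The degree above is, up to sign, the Chern number of $\ell$. The proposition shows that $R_2$ lacks the lifting property.

### 6.2 Long-range controllers

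The continuity requirement cannot be dropped. Suppose a lattice plant has no fixed modes for diagonal controllers. At each fixed $w$, the classical theory gives a stabilizing controller with complex coefficients, and it also works for nearby $w$. Finitely many such controllers cover $\mathbb T^d$. Switching among them gives bounded closed-loop maps that are discontinuous in $w$.

The plants in Proposition 10 and Theorem 9(3) can thus be stabilized in the $\ell_2$ sense. What they rule out is a spatially invariant design with a summable closed-loop response.

## 7 Proofs of main results

**Proof of Proposition 4.** Let $U=\begin{bmatrix}I\\K\end{bmatrix}$ and $V=\begin{bmatrix}I&-G\end{bmatrix}$. Their maximal minors generate $J(K)$ and $J(G)$. The $m\times m$ minors of $E=U(VU)^{-1}V$ are the products of a maximal minor of $U$, a maximal minor of $V$, and $1/\Delta$. This proves the forward direction.

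Conversely, if $e_{ab}$ is a matrix unit, then
$$\det\bigl(V(I+te_{ab})U\bigr)=\Delta(1+tE_{ba}).$$
By the Cauchy–Binet formula, the left side has coefficients in $J(G)J(K)$. So $J(G)J(K)\subseteq\Delta R$ implies $E_{ba}\in R$.

Finally, $\Delta=\sum(-1)^{|\alpha|}\det G_{\alpha\beta}\det K_{\beta\alpha}$, summed over index sets of equal size. Each monomial of $\det K_{\beta\alpha}$ determines $\alpha$ and $\beta$. Thus $\det G_{\alpha\beta}\in J_S(G)$ unless $\det K_{\beta\alpha}$ vanishes identically on $S$. For a stabilizing $K\in S$ we obtain
$$\Delta R\subseteq J_S(G)J(K)\subseteq J(G)J(K)\subseteq\Delta R.$$
So $J(G)$ and $J(K)$ are invertible, and $J_S(G)=J(G)$. ∎

### 7.1 Stabilization for rings

If $(1,k)$ is invertible, then $L(k)=R^2\cap\mathbb F\,(1,k)^T$ belongs to $\mathbb P^1(R)$. Locally it is generated by $(p,pk)^T$, where $1/p$ generates $(1,k)$. Every line other than $0\oplus R$ has this form.

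**Lemma 11.** A line $\ell\in\mathbb P^1(R/\mathfrak a)$ lifts to $\mathbb P^1(R)$ if and only if it is complementary to the reduction of some $L\in\mathbb P^1(R)$.

**Proof.** If $\ell$ lifts, take a complement of the lift. Conversely, write $R^2=L'\oplus L$. Then $\ell$ is the graph of a homomorphism $L'/\mathfrak aL'\to L/\mathfrak aL$. Since $L'$ is projective, this homomorphism lifts, and the graph of the lift reduces to $\ell$. ∎

The next lemma closes one loop without creating a fixed mode.

**Lemma 12.** Suppose $R$ has the lifting property, and the entries of $a,b\in\mathbb F^r$ together generate an invertible ideal $J$. Then there is a $k\in\mathbb F$ such that $(1,k)$ is invertible and the entries of $a+kb$ generate $J\cdot(1,k)$.

**Proof.** View $M=\begin{bmatrix}a&b\end{bmatrix}$ as a map $R^2\to J^{\oplus r}$. Let $\mathfrak a\subseteq R$ be $J^{-2}$ times the module generated by its $2\times2$ minors. Locally, after division by a generator of $J$, the matrix $M$ has a unit entry and its $2\times2$ minors generate $\mathfrak a$. So $M$ is injective modulo each maximal ideal that does not contain $\mathfrak a$. If $\mathfrak a=R$, take $k=0$.

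Otherwise $M$ has constant rank one modulo $\mathfrak a$, and its kernel there is a line $\ell\in\mathbb P^1(R/\mathfrak a)$. By Lemma 11, choose $L\in\mathbb P^1(R)$ complementary to $\ell$ modulo $\mathfrak a$.

We may assume $L\ne0\oplus R$. Indeed, if $0\ne\epsilon\in\mathfrak a$, we can replace $0\oplus R$ by $R(\epsilon,1)^T$. If $\mathfrak a=0$ and $L=0\oplus R$, then $\ell=R(1,\beta)^T$ for some $\beta\in R$, and we can use $R(1,\beta+1)^T$.

Hence $L=L(k)$ for some $k$. At each maximal ideal, the local generator $(p,pk)^T$ lies outside the kernel of $M$ over the residue field. So the entries of $p(a+kb)$ generate $J$ locally, as required. ∎

**Proof of Theorem 5.** Assume (3), and suppose there are no fixed modes. The polynomial $\det(I-GK)$ has degree at most one in each free entry $k_1,\dots,k_N$, and its coefficients generate the invertible ideal $J(G)$. Assign these entries one at a time using Lemma 12. Each step multiplies the ideal of coefficients by $(1,k_i)$, so at the end
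$$\Delta R=J(G)\prod_i(1,k_i)\supseteq J(G)J(K).$$
Proposition 4 now gives (1). Clearly (1) implies (2).

Assume (2), and let $\ell\in\mathbb P^1(R/\mathfrak a)$ with $\mathfrak a\ne0$. Then $\ell$ is the kernel of an idempotent matrix of trace $1$. Lift it to a matrix $C$ over $R$ with trace $1$ and $c_{11}\ne0$, and define $G$ by (3) with $\gamma=1$. We have $J(G)=J_S(G)=c_{11}^{-1}R$, so some $K=\operatorname{diag}(k_1,k_2)$ stabilizes $G$.

By Proposition 4, the right side of (2) generates $J(K)=(1,k_1)(1,k_2)$, and both factors are invertible. Thus $\xi_1^TC\xi_2$ is locally a unit, where $\xi_i$ is a local generator of $L(k_i)$. It follows that $L(k_2)$ is complementary to $\ell$ modulo $\mathfrak a$. Lemma 11 gives (3). ∎

**Proof of Proposition 6.** Necessity is in Proposition 4. For sufficiency we use the invariance theorem for fields [1]. Over an infinite field of characteristic different from two, it says that a QI subspace is preserved by $K\mapsto-K(I-GK)^{-1}$, wherever this map is defined. We also use the fact that (1) is an affine function of $Q=K(I-GK)^{-1}$, as in [11]:
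$$E[Q]=\begin{bmatrix}I+GQ&-(I+GQ)G\\Q&-QG\end{bmatrix}.$$

Each localization $R_{\mathfrak m}$ has the lifting property. Theorem 5 gives a stabilizing controller over $R_{\mathfrak m}$, and hence $Q_{\mathfrak m}\in S$ and $s_{\mathfrak m}\in R\setminus\mathfrak m$ such that $s_{\mathfrak m}E[Q_{\mathfrak m}]$ has entries in $R$. Choose finitely many of these with $\sum r_js_j=1$ and $r_j\in R$, and put $Q=\sum r_js_jQ_j$. Then $E[Q]$ has entries in $R$.

The same is true of $Q'=Q+ts_1(Q_1-Q)$ for every $t\in R$. The polynomial $\det(I+GQ')$ is nonzero at $t=1/s_1$, so it is nonzero at some integer $t$. For this $t$, the controller $Q'(I+GQ')^{-1}$ belongs to $S$ and stabilizes $G$. ∎

### 7.2 Stabilization for lattices

For $Z\subseteq X$, the *slice* at $w$ is the set of $z$ with $(w,z)\in Z$.

**Lemma 13.** Suppose $Z\subseteq X$ is compact and invariant under conjugation, and $f,f_1,\dots,f_r$ are continuous conjugate-symmetric functions on $Z$. Suppose that on each slice there are complex polynomials $u_j(z)$ satisfying $|f-\sum u_jf_j|<\epsilon$. Then some $u_j\in\Lambda_d$ satisfy this inequality on all of $Z$.

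**Proof.** By compactness, polynomials that work on one slice work on nearby slices. The inequality is convex in the $u_j$, so we may combine them by a partition of unity on $\mathbb T^d$. Approximate the resulting coefficients by Laurent polynomials. Finally, average $u_j(w,z)$ with $\overline{u_j(\bar w,\bar z)}$ to make the coefficients real. ∎

We record two consequences.

- **Bézout identities.** Elements of $R_d$ with no common zero on $X$ generate $R_d$. On each slice, their greatest common divisor has no zero in $\overline{\mathbb D}$, so the lemma applies with $f=1$ and $\epsilon=1$. Since $R_d$ is Noetherian, each maximal ideal is therefore the kernel of evaluation at a point of $X$.
- **Density.** Suppose each slice of $Z$ is finite or equal to $\overline{\mathbb D}$. Let $\mathcal A(Z)$ be the real Banach algebra of continuous conjugate-symmetric functions on $Z$ that are holomorphic inside the full slices. Then $\Lambda_d$ is dense in $\mathcal A(Z)$.

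**Proof of Theorem 7.** Let $\mathfrak a$ be a nonzero proper ideal of $R_1$ with zero set $Z$, and let $\ell\in\mathbb P^1(R_1/\mathfrak a)$. Only finitely many slices of $Z$ are infinite. Let $\pi(w)$ be the squarefree real polynomial whose roots are $\pm1$ and the values of $w$ at these slices.

The ring $R_1/\pi R_1$ is a finite product of localizations of $\mathbb R[z]$ or $\mathbb C[z]$, each of which is Euclidean. So a product of elementary matrices over $R_1$ moves $\ell$ to the second coordinate axis modulo $\mathfrak a+\pi R_1$. We may therefore assume that $\ell(w,z)=0\oplus\mathbb C$ at all points of $Z$ with $\pi(w)=0$.

The remaining points of $Z$ form a semialgebraic set of dimension at most one. At each of them $w$ is not real, so at most one pair $(a,b)\in\mathbb R^2$ satisfies $(1,a+bw)^T\in\ell(w,z)$. These pairs form a semialgebraic set of dimension at most one. Choose $(a,b)$ outside it. Then $L(a+bw)$ differs from $\ell$ at every point of $Z$, and Lemma 11 shows that $\ell$ lifts. The second statement follows from Theorem 5 and Proposition 4. ∎

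For an $m\times m$ lattice plant and vectors $\xi_i=(p_i,q_i)^T$, define the multilinear form
$$\chi(\xi_1,\dots,\xi_m)=c\det\bigl(\operatorname{diag}(p_i)-G\operatorname{diag}(q_i)\bigr).$$
Its coefficients lie in $R_d$. Since $G$ vanishes at $z=0$, we have $\chi=c\prod p_i$ there.

**Lemma 14.** Suppose $G$ has no fixed modes for diagonal controllers.

1. If $\chi$ is nowhere zero on $X$ for some $\xi_i\in R_d^2$, then a local diagonal controller stabilizes $G$.
2. If a diagonal controller stabilizes $G$ continuously, then $\chi$ is nowhere zero for some continuous $\xi_i:X\to\mathbb C^2$. The lines that they span are conjugate-symmetric.

**Proof.** For (1), each $p_i(w,0)$ is a unit of $R_d$. After dividing $\xi_i$ by it, we have $p_i=1+zp_i'$ with $p_i'\in R_d$. Approximate $p_i'$ and $q_i$ by elements of $\Lambda_d$, keeping $\chi$ nowhere zero. Put $K=\operatorname{diag}(q_i/p_i)$. Then $\Delta=\chi/(c\prod p_i)$, $J(G)=c^{-1}R_d$ and $J(K)\subseteq(\prod p_i)^{-1}R_d$, so Proposition 4 applies.

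For (2), the extension of $E(K)$ is idempotent, so its range and kernel vary continuously over $X$. On a dense set, the range is a direct sum of lines $L_i$, one in the input-output plane of each loop. By continuity this holds everywhere, and the $L_i$ are continuous and conjugate-symmetric.

On a dense set, the kernel is the graph of $G$. Its Plücker coordinates are, up to sign, $c$ times the minors of $G$. These have no common zero, so they represent the kernel everywhere. Since range and kernel are complementary, $\chi$ is nonzero on nonzero vectors $\xi_i\in L_i$.

In particular $p_i\ne0$ at $z=0$, so the line bundle $L_i$ is trivial on $\mathbb T^d\times\{0\}$. This is a deformation retract of $X$, so $L_i$ has a nowhere-zero section on $X$. ∎

We will use two standard facts about a commutative Banach algebra. Idempotent matrices joined by a path of idempotents are conjugate by a matrix in the identity component of the general linear group. By Gaussian elimination near $I$, each matrix in the identity component of $GL_2$ is a product of elementary matrices followed by a diagonal one. For $SL_2$, elementary matrices suffice.

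**Proof of Theorem 8.** Clearly (1) implies (2). For the other implications we use the following observation. If two continuous conjugate-symmetric line fields on $Z$ are complementary, and one extends to such a field $L$ on $X$, then the other has an extension complementary to $L$. Indeed, it is the graph of a section of $\operatorname{Hom}(L^\perp,L)$ over $Z$. This section extends by Tietze's theorem and can be symmetrized by averaging.

Assume (2). Lemma 14 gives $\xi_1^TC\xi_2\neq0$ on $X$. The line spanned by $\xi_2$ is then complementary to $\ell$ on $Z$, and (3) follows from the observation.

Assume (3). The entries of $C$ generate $R_d$, so there is a matrix $B$ over $R_d$ with $\operatorname{tr}(BC)=1$. On $Z$, the matrix $BC$ is an idempotent with kernel $\ell$. By the observation, it extends to a continuous conjugate-symmetric idempotent $\Pi$ on $X$. Define
$$\Pi_r(w,z)=\Pi(w,rz),\qquad(w,z)\in Z,\quad0\le r\le1.$$
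If the slice at $w$ is full, then $\Pi=BC$ on it, so $\Pi_r$ is holomorphic there. Thus $\Pi_r$ is a path of idempotents over $\mathcal A(Z)$.

The kernel of $\Pi_1$ is $\ell$. The kernel of $\Pi_0$ is $0\oplus\mathbb C$, because $C=\operatorname{diag}(c,0)$ at $z=0$. Diagonal matrices preserve this line. Hence $\ell=M(0\oplus\mathbb C)$ for some product $M$ of elementary matrices over $\mathcal A(Z)$.

The first column of $M$ never lies in $\ell$. Approximate the elementary factors over $\Lambda_d$, and let $\xi_2$ be the first column of their product. It has no zero on $X$, and it avoids $\ell$ on $Z$. So $C\xi_2$ has no zero on $X$, and a Bézout identity gives $\xi_1$ with $\xi_1^TC\xi_2=1$. Lemma 14 gives (1). ∎

### 7.3 Undecidability

We first translate Diophantine equations into incidences between points and planes. We then construct a plant in which the winding numbers of a stabilizing controller must satisfy these incidences.

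An ***incidence system*** is a finite bipartite graph whose two classes of vertices are called *points* and *planes*. Some vertices carry a *mark* $\mu_v\in\{0,1\}^2$, and each class contains at least two different marks. A *solution* assigns $\alpha_v\in\mathbb Z^2$ and $s_v\in\mathbb Z$ to every vertex, so that $\alpha_v=\mu_v$ at marked vertices and
$$s_v-s_{v'}=\langle\alpha_v,\alpha_{v'}\rangle\quad\text{whenever the point }v\text{ is adjacent to the plane }v'.\tag{4}$$
Equation (4) says that $(\alpha_v,s_v)$ lies on the plane $s=s_{v'}+\langle\alpha,\alpha_{v'}\rangle$ in $\mathbb Z^3$.

**Lemma 15.** From an integer polynomial one can compute an incidence system that has a solution if and only if the polynomial has an integer zero.

**Proof.** By adding variables, rewrite the equation as a system of equations $x=1$, $x+y=u$ and $xy=u$, with a distinguished variable $o$ that stands for zero.

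For each variable $x$, introduce a plane $H_x$ with mark $00$, four points $P_{x,\mu}$ on it with marks $\mu\in\{0,1\}^2$, and a plane $H_x'$ with mark $10$ through $P_{x,00}$. Adding a constant to all the $s_v$, we may assume that $H_o$ has height zero. Let the value of $x$ be the height of $H_x$. Then $P_{x,\mu}=(\mu,x)$, and $H'_x$ is the plane $s=x+\alpha_1$. Encode the equations as follows.

- For $x=1$, place $P_{x,10}$ on $H'_o$.
- For $x+y=u$, add an unmarked plane through $P_{o,00}$, $P_{x,10}$, $P_{y,01}$ and $P_{u,11}$.
- For $xy=u$, add a variable $r$ and encode $r+y=u$. Add an unmarked plane through $P_{o,00}$, $P_{x,10}$ and $P_{o,01}$. It must be $s=x\alpha_1$. Finally, add an unmarked point on this plane, on $H_u$, and on $H'_r$. This point must have $s=u$ and $\alpha_1=u-r=y$.

In each case the new vertices can be assigned integer data exactly when the equation holds. ∎

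**Links.** Fix an incidence system, and call its vertices *ordinary*. For every two marked vertices of the same class with different marks, add an unmarked vertex of the opposite class, adjacent to just these two. Call it a *link*.

Every solution extends to the links. Indeed, eliminating $s$ from the two equations at a link leaves one equation $\langle\mu_v-\mu_{v'},\alpha\rangle=\text{integer}$. It is solvable because $\mu_v-\mu_{v'}$ has an entry $\pm1$. From now on, points and planes include the links.

**Curves.** Label the vertices by distinct positive integers $v$, and the edges by $e=1,\dots,N$. Put $t_e=e/(N+1)$, and let $\lambda_e(t)$ be the Lagrange polynomials for these nodes. Define
$$\varphi_v(t)=v\sum_{e\not\ni v}\lambda_e(t)+i\Bigl(M_0+v\prod_e(t-t_e)\Bigr),\qquad M_0=2+2^N\max_{v'} v'.$$
The imaginary part exceeds $1$ on $[-1,1]$. So the arc
$$\Gamma_v=\{(t,1/\varphi_v(t))\mid-1\le t\le1\}$$
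lies over the open lower half-disc. Comparing imaginary parts and then real parts shows that, for $v\ne v'$, the arcs $\Gamma_v$ and $\Gamma_{v'}$ meet exactly at $t=t_e$ with $e=\{v,v'\}$. We call these intersections *crossings*. The union $\Gamma$ of the arcs is homotopy equivalent to the graph.

For $\alpha\in\mathbb Z^2$, define a monomial on the torus $\mathbb T^2$ with coordinates $(w_2,w_3)$ by
$$\omega_v(\alpha)=\begin{cases}w_2^{\alpha_1}w_3^{\alpha_2}&\text{if }v\text{ is a point},\\ w_2^{-\alpha_2}w_3^{\alpha_1}&\text{if }v\text{ is a plane}.\end{cases}$$
A nowhere-zero continuous function on $\Gamma_v\times\mathbb T^2$ is homotopic, through such functions, to exactly one $\omega_v(\alpha)$. We call $\alpha$ its *winding vector*.

**Lemma 16.** Let $f=(f_1,f_2):\Gamma\times\mathbb T^2\to\mathbb C^2\setminus\{0\}$ be continuous. Suppose $f_1$ is nowhere zero over the arc of each point, and $f_2$ is nowhere zero over the arc of each plane. Let $\alpha_v$ be the corresponding winding vectors. Then $f$ is null-homotopic if and only if there are integers $s_v$ satisfying (4).

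**Proof.** We may assume that $f$ is piecewise smooth and takes values in $S^3$. The domain is a three-dimensional complex. By Hopf's classification theorem, $f$ is null-homotopic exactly when its class in
$$H^3(\Gamma\times\mathbb T^2;\mathbb Z)\cong\operatorname{Hom}(H_1(\Gamma),\mathbb Z)$$
vanishes. This means that $f$ has degree zero on $\Gamma'\times\mathbb T^2$ for every cycle $\Gamma'$.

Put $\rho=|f_1|^2$ and $\eta=(4\pi^2)^{-1}\,d\arg f_1\wedge d\arg f_2$. The form $d\rho\wedge\eta$ is the pullback of a normalized volume form on $S^3$. Where $f_1\ne0$ it has the smooth primitive $(\rho-1)\eta$, and where $f_2\ne0$ it has the smooth primitive $\rho\eta$.

Apply Stokes' theorem along each arc of $\Gamma'$. At the crossing of a point $v$ and a plane $v'$, the two boundary terms combine to
$$\pm\int_{\mathbb T^2}\eta=\pm\langle\alpha_v,\alpha_{v'}\rangle.$$
The sign is determined by whether the cycle passes from the point to the plane or the reverse. So the degree is the alternating sum of the numbers $\langle\alpha_v,\alpha_{v'}\rangle$ around the cycle. All these sums vanish exactly when (4) can be solved for the $s_v$. ∎

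**Proof of Theorem 9.** Start with the system from Lemma 15, and add its links.

*The plant.* Substitute $t=(w_1+w_1^{-1})/2$, and put
$$\psi_v=1-2z\operatorname{Re}\varphi_v(t)+z^2|\varphi_v(t)|^2\in\Lambda_3.$$
Let $Z_v\subseteq X$ be the set of $(w,z)$ with $(t,z)\in\Gamma_v$, and let $Z_+=\bigcup_vZ_v$. The zero set of $\psi_v$ is $Z_v\cup\overline{Z_v}$, and $Z_+$ is disjoint from its conjugate. There is a natural projection $Z_+\to\Gamma\times\mathbb T^2$, which is a homeomorphism on the part $0\le\theta_1\le\pi$. Define
$$g_1=z\prod_{\text{ordinary points}}\psi_v,\qquad g_2=z\prod_{\text{ordinary planes}}\psi_v,$$
$$h_1=\prod_{\text{links joining points}}\psi_v,\qquad h_2=\prod_{\text{links joining planes}}\psi_v.$$
Also let $a=\sum_e\lambda_e(t)\,\omega_v(-\mu_v)$, summed over the edges $e$ that join a marked vertex $v$ to a link. At the crossing of such an edge, $a=\omega_v(-\mu_v)$. The plant is
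$$G=\begin{bmatrix}0&0&z/h_1\\0&0&z/h_2\\g_1&g_2&za/h_1+za/h_2\end{bmatrix}.$$
It is a lattice plant with rational coefficients, and $c=h_1h_2$ clears the denominators of all its minors.

No two links are adjacent, so $h_1$ and $h_2$ have no common zero on $X$. The common zeros of $h_i$ and $g_i$ lie over crossings of marked vertices with links, or are conjugates of such points. At these points $a\ne0$. The nonzero coefficients of $c\det(I-GK)$ are, up to sign,
$$h_1h_2,\qquad za(h_1+h_2),\qquad zg_1h_2,\qquad zg_2h_1.$$
If $h_1=0$, then $zh_2\ne0$ and $(a,g_1)\ne0$. The case $h_2=0$ is symmetric. So these coefficients have no common zero, which proves (1).

For $i=1,2$, put $\delta_i=h_ip_i$ and $\nu_i=ap_i+g_iq_i$. Expanding the determinant gives
$$\chi=\delta_1\delta_2\,p_3-z(\delta_2\nu_1+\delta_1\nu_2)\,q_3.\tag{5}$$

*From a controller to a solution.* Suppose a diagonal controller stabilizes $G$ continuously, and take the $\xi_i$ from Lemma 14(2). By (5), none of the pairs
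$$(\delta_1,\delta_2),\qquad(\delta_1,\nu_1),\qquad(\delta_2,\nu_2)\tag{6}$$
has a common zero. In particular, $(p_1,p_2)$ never vanishes on $X$. Where $g_1=0$ we have $\nu_1=ap_1$, so $p_1\ne0$. Where $h_2=0$ we have $\delta_2=0$, so again $p_1\ne0$. Thus $p_1$ is nowhere zero on $Z_v$ for every point $v$. Likewise, $p_2$ is nowhere zero on $Z_v$ for every plane $v$. Let $\alpha_v$ be the winding vectors on the part $0\le\theta_1\le\pi$.

The space $X$ deformation retracts to $\mathbb T^3\times\{0\}$, where $p_1\ne0$. There we can deform $p_2$ to $1$ and then $p_1$ to $0$. So $(p_1,p_2):X\to\mathbb C^2\setminus\{0\}$ is null-homotopic. Lemma 16 gives integers $s_v$ satisfying (4).

It remains to recover the marks. Consider a link joining marked points $v$ and $v'$. Over its arc $\delta_1=0$, so $\nu_1$ is nowhere zero. At the crossing with $v$ we have $\nu_1=\omega_v(-\mu_v)p_1$, and similarly at the crossing with $v'$. The winding of $\nu_1$ is constant along the arc, so
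$$\alpha_v-\mu_v=\alpha_{v'}-\mu_{v'}.$$
At least two marks occur, so the links connect all marked points. Hence $\alpha_v-\mu_v$ has a common value $\tau$ on the marked points. Similarly, it has a common value $\tau'$ on the marked planes. Replace the data by
$$(\alpha_v-\tau,\ s_v-\langle\alpha_v,\tau'\rangle)\ \text{ at points},\qquad(\alpha_v-\tau',\ s_v+\langle\tau,\alpha_v-\tau'\rangle)\ \text{ at planes}.$$
This preserves (4) and gives the required marks. So the incidence system has a solution, which proves (3).

*From a solution to a controller.* Take a solution, extended to the links. Over the arc of a point $v$, define
$$f_1=\omega_v(\alpha_v),\qquad f_2=\sum_{e=\{v,v'\}}\lambda_e(t)\,\omega_{v'}(\alpha_{v'}).$$
Over the arc of a plane, use the same formulas with $f_1$ and $f_2$ exchanged. These definitions agree at the crossings. By Lemma 16, the map $f=(f_1,f_2)$ is null-homotopic, and so is its pullback to $Z_+$.

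The map $SL_2(\mathbb C)\to\mathbb C^2\setminus\{0\}$ given by $M\mapsto M(1,1)^T$ is a fiber bundle. Lifting a null-homotopy, we get $f=M(1,1)^T$ on $Z_+$, where $M$ is a product of elementary matrices with continuous entries. Extend their off-diagonal entries to $Z_+\cup\overline{Z_+}$ by conjugate symmetry. This set has finite slices and avoids $z=0$. By Lemma 13, these entries can be approximated by elements of $z\Lambda_3$.

Let $M'$ be the resulting product, and put $(p_1,p_2)^T=M'(1,1)^T$. Then $p_1$ and $p_2$ have no common zero on $X$, and both equal $1$ at $z=0$. If the approximation is close enough, we also have the following.

- $p_1\ne0$ on the zero set of $g_1h_2$, and $p_2\ne0$ on the zero set of $g_2h_1$.
- $|1-ap_i|<1$ at the common zeros of $g_i$ and $h_i$. This holds because $af_i=1$ at the corresponding crossings.

It follows that $\delta_1$ and $\delta_2$ have no common zero.

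The zero set of $\delta_i$ has finite slices, since $\delta_i=1$ at $z=0$. At a point of this set, either $g_i\ne0$, or else $g_i=h_i=0$ and $|1-ap_i|<1$. By interpolation, we can therefore satisfy $|1-ap_i-g_iq_i|<1$ on each slice with a polynomial $q_i(z)$. Lemma 13 gives $q_i\in\Lambda_3$ for which $\nu_i$ is nonzero wherever $\delta_i$ vanishes.

Now none of the pairs (6) has a common zero. Hence $\delta_1\delta_2$ and $z(\delta_2\nu_1+\delta_1\nu_2)$ have no common zero on $X$. A Bézout identity provides $p_3,q_3\in R_3$ with $\chi=1$ in (5). Lemma 14(1) gives a local diagonal stabilizing controller, which proves (2).

*Undecidability.* No algorithm decides whether an integer polynomial has an integer zero [20]. This settles $d=3$. For $d>3$, use the same plants. The controller constructed above still works, and in the other direction we restrict the $\xi_i$ to $w_4=\dots=w_d=1$. ∎

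## 8 Summary

The fixed-mode test is exact over an integral domain precisely when lines lift from all of its quotients. For spatially invariant plants with continuous closed-loop maps, the test is exact on $\mathbb Z$, can fail on $\mathbb Z^2$, and cannot be replaced by any algorithm on $\mathbb Z^3$. Quadratic invariance makes it exact in every dimension. QI thus matters already for the existence of a stabilizing controller, where the finite-dimensional theory has no need of it. We have not determined whether stabilizability on $\mathbb Z^2$ is decidable for general sparsity constraints.
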